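# THE IMPLICIT BIAS OF MOMENTUM AT VANISHING INITIALIZATION: AN EXACT LAW, AN EXPONENTIAL ADVANTAGE AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On diagonal linear networks, momentum is known to act like a smaller initialization, by an amount that depends on the unknown training trajectory. This suggests that its effect disappears as the initialization tends to zero. We show that the effect survives, and we compute it. For discrete heavy-ball (HB) and Nesterov (NAG) iterations on any realizable dataset, the limit is described by an explicit finite recursion. The result allows arbitrarily large inertia, provided that in the underdamped range the momentum factor receives a vanishing random perturbation. It has two consequences for sparse regression in dimension $d$. On a correlated Gaussian design, momentum recovers the ground truth from $O(\log d)$ samples. Gradient flow, and gradient descent with steps up to one fifth of the stability threshold, still fail with $d/4$ samples, for every initialization scale and stopping time. On the isotropic Gaussian design, we find the sharp sample threshold for every fixed $k$-sparse signal. It exceeds the $\ell_1$ threshold $2k\log d$ unless all nonzero coefficients have equal magnitude, and its supremum is exactly $2k^3\log d$.

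## 1 INTRODUCTION

An over-parameterized model is trained by solving

$$\min_w L(w),\tag{1}$$

a problem with many solutions. The rule by which an algorithm chooses among them is its *implicit bias*. For gradient flow (GF) on diagonal linear networks, the rule is to minimize a hyperbolic entropy. This regularizer tends to the $\ell_1$ norm as the initialization scale $\alpha$ tends to zero (Woodworth et al., 2020).

The paper *On the Role of Momentum in the Implicit Bias of Gradient Descent for Diagonal Linear Networks*, cited below as [RM], studies continuous approximations of HB and NAG. To first order in the learning rate, and assuming convergence, it finds the same entropy with a reduced initialization scale and an added linear term. Papazov et al. (2024) give an exact formula of this kind. Both formulas contain integrals along the trajectory, so neither determines the solution from the data. The benefit they identify is also one that GF can obtain by starting closer to zero. This leaves a basic question.

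**(Q):** *Is momentum more than a smaller initialization, and does it change how many samples are needed?*

Our starting point is that the mitigation integral of [RM] has order $\log(1/\alpha)$, because training spends that long near saddle points. It therefore matters at leading order as $\alpha\to0$. Near a saddle, a small weight grows exponentially at a rate set by the correlation $c$ between its feature and the residual. For GF the rate is proportional to $c$. With momentum it is a concave function of $c>0$, close to a multiple of $\sqrt c$ when the inertia is large.

**Our contribution.** We answer (Q) with three theorems.

- **An exact law (Theorem 1).** At fixed learning rate and momentum factor, the limit $\alpha\to0$ of HB and NAG is given by finitely many nonnegative least squares problems. We do not assume convergence, boundedness or general position.
- **An exponential advantage (Theorem 2).** On one fixed Gaussian design, momentum succeeds with $O(\log d)$ samples, while GF and stable gradient descent (GD) fail with $d/4$. No initialization scale or stopping time closes the gap.
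- **A sharp threshold (Theorem 3).** On isotropic data, momentum multiplies the $\ell_1$ sample threshold by an explicit factor between $1$ and $k^2$. Both bounds are optimal.

**Organization.** Section 2 sets up the problem and introduces the growth rate. Section 3 states the results, and Section 4 discusses their scope. The Appendix contains the proofs.

### RELATED WORKS

Berthier (2023) and Pesme & Flammarion (2023) proved that GF from vanishing initialization jumps between saddles. The resulting recursion is essentially the inverse scale space method of Burger et al. (2013). Zhao et al. (2026) extended it to other diagonal architectures. In these works the speeds are linear in the correlations, and the endpoint solves a linear program that can be written down before training. We borrow the form of their recursion.

For GD with finite steps, Nacson et al. (2022), Even et al. (2023) and Sanyal et al. (2026) showed that the step size changes the solution. Even et al. observed that it leads to a weighted $\ell_1$ norm with trajectory-dependent weights, which can hinder recovery. Papazov et al. (2024) identified $\eta/(1-\mu)^2$ as the parameter governing momentum. Jelassi & Li (2022) proved a benefit of momentum in a classification model, and Phunyaphibarn et al. (2023) studied its effect through catapults. We know of no earlier separation in sample complexity between full-batch momentum and GF on diagonal networks that holds at all initialization scales.

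## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$ for the Euclidean norm and $w^2$ for the entrywise square. The data matrix $X\in\mathbb R^{n\times d}$ has nonzero *columns* $x_1,\dots,x_d$, and $b=\max_j|x_j|$. The factor $1/\sqrt n$ is absorbed into $X$ and the label vector $y$. We assume that $y\ne0$ lies in the range of $X$.

**Diagonal linear networks.** The predictor is $\theta=u^2-v^2$, with weights $w=(u,v)\in\mathbb R^{2d}$. Let $Z=[X,-X]$ have columns $z_j$. We call $-z_j$ the *mirror* of $z_j$. The residual, loss and gradient are

$$r(w)=y-Zw^2,\qquad L(w)=\tfrac14|r(w)|^2,\qquad \partial_jL(w)=-(z_j\cdot r(w))\,w_j .$$

**Heavy-ball and Nesterov's method.** Fix $\eta>0$ and $\mu\in[0,1)$, and put $\gamma=1-\mu$. We call $\lambda=\eta/\gamma^2$ the *inertia*. Starting from $w_{-1}=w_0=\alpha\mathbf 1$, we iterate

$$w_{t+1}=w_t+\mu_tp_t-\eta\nabla L(\hat w_t),\qquad p_t=w_t-w_{t-1},\qquad \hat w_t=w_t+\beta p_t.\tag{2}$$

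HB is the case $\beta=0$ and NAG is the case $\beta=\mu$. Put $\Lambda=\log(1/\alpha)$. The *plain* methods use $\mu_t=\mu$. The *perturbed* methods use

$$\mu_t=\mu+\sigma\chi_t,\qquad \sigma=1/\log\Lambda,$$

where the scalars $\chi_t$ are independent and uniform on $[-1,1]$. The perturbation vanishes as $\alpha\to0$, and all gradients are exact. Its only role is to prevent a weight from staying on the subdominant solution of its linear recurrence.

**The growth rate.** With $c_t=z_j\cdot r(\hat w_t)$, coordinate $j$ satisfies

$$w_{t+1,j}=\big(1+\mu_t+(1+\beta)\eta c_t\big)w_{t,j}-(\mu_t+\beta\eta c_t)\,w_{t-1,j}.\tag{3}$$

Let $\rho(c)$ be the logarithm of the largest modulus of a root of

$$\zeta^2-\big(1+\mu+(1+\beta)\eta c\big)\zeta+\mu+\beta\eta c=0.\tag{4}$$

**Proposition 1** (Shape of the growth rate). *On the interval $\eta|c|\le\gamma/10$ the following hold.*

1. *$\rho$ is continuous, has the sign of $c$, and is smooth near every $c\ge0$.*
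2. *For $c\ge 0$, we have $\rho'>0$, $\rho$ is strictly concave, and $\rho(\xi c)\le\sqrt\xi\,\rho(c)$ for $\xi\in[0,1]$.*
3. *For $c\ge0$, $|\rho(c)-\sqrt{\eta c}|\le\gamma+O(\eta c)$, with an absolute implied constant.*

Throughout we assume $\eta b|y|\le\gamma/100$.

## 3 IMPLICIT BIAS OF HB AND NAG AT VANISHING INITIALIZATION

For $A\subset\{1,\dots,2d\}$, let $r_A$ be $y$ minus its projection onto the cone generated by $\{z_j:j\in A\}$. Equivalently, $r=r_A$ exactly when some $q\ge0$ supported on $A$ satisfies

$$r=y-Zq,\qquad z_j\cdot r\le0\ \ (j\in A),\qquad q_j\,(z_j\cdot r)=0\ \ \text{for all }j.\tag{5}$$

In particular $y\cdot r_A=|r_A|^2$.

**Definition 1** (Gap recursion). *Each column has a gap $\delta_j(s)$, with $\delta_j(0)=1$. A column is **tight** when its gap is zero. Put $s_0=0$. Given $s_\ell$, let $A_\ell$ be the tight set at that time and let $r_\ell=r_{A_\ell}$.*

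- *If $r_\ell\ne0$, let the gaps move with velocities $\dot\delta_j=-\rho(z_j\cdot r_\ell)$ until the first time $s_{\ell+1}$ at which a positive gap reaches zero.*
- *If $r_\ell=0$, put $K=\ell$, freeze the gaps, and output*

$$\Theta=\{q\ge0:\ \operatorname{supp}q\subset A_K,\ Zq=y\}.$$

We write $r(s)=r_\ell$ on $[s_\ell,s_{\ell+1})$ and $r(s)=0$ for $s\ge s_K$. Put $S(q)=\sum_jq_j|z_j|^2$. Curvature along the recursion is measured by

$$S_*=\sup\{S(q):\ q\ge0,\ \operatorname{supp}q\subset A_\ell\text{ for some }\ell,\ |y-Zq|\le|y|\}.$$

**Proposition 2** (Termination). *The recursion stops after finitely many stages, and $S_*$ is bounded by a constant depending only on $(X,y)$.*

**Implicit bias of GF.** The choice $\rho(c)=c$ gives the known recursion for GF. Then $\delta_j(s_K)=1-z_j\cdot\nu$, where $\nu=\int r\,ds$. Every $q\ge0$ with $Zq=y$ satisfies $\|q\|_1=y\cdot\nu+\sum_j\delta_j(s_K)q_j$. Hence $\Theta$ is the set of minimum $\ell_1$ solutions. This argument needs $\rho$ to be linear.

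### 3.1 IMPLICIT BIAS OF HB AND NAG

**Theorem 1** (Exact limit). *Suppose that*

$$\eta\max\{b|y|,\,S_*\}\le(1-\mu)/100.\tag{6}$$

*Consider either perturbed HB or NAG with $\mu>0$, or plain HB or NAG with $\lambda b|y|\le1/30$. With probability tending to one as $\alpha\to0$, the iterates converge to a point $w_\infty$ of zero loss. Moreover*

$$\operatorname{dist}(w_\infty^2,\Theta)\to0\quad\text{in probability}.$$

*For the plain methods these statements are deterministic.*

**Remark.** By Proposition 2, (6) holds on every dataset once $\eta\le c(X,y)(1-\mu)$. The inertia can therefore be arbitrarily large. We say that a method *recovers* $\theta^*$ if its final predictor tends to $\theta^*$ in probability as $\alpha\to0$. As in [RM], we judge a predictor by its distance to the ground truth.

#### 3.1.1 COMPARISON WITH GF AND GD FOR CORRELATED FEATURES

For each sample, draw independent standard Gaussians $g,g',e_3,\dots,e_d$. Before division by $\sqrt n$, the features and label are

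$$x_1=g,\qquad x_2=0.6g+0.1g',\qquad x_j=g'+\tfrac12e_j\ \ (j\ge3),\qquad y=9x_1+10x_2=15g+g'.\tag{7}$$

Thus $\theta^*=(9,10,0,\dots,0)$, and the irrelevant features are noisy copies of a latent factor.

Define the sharpness $\operatorname{sh}(w)=2\|Z\operatorname{diag}(w)\|_{\rm op}^2$. At a zero of $L$ it is the top eigenvalue of the Hessian, and GD is linearly unstable there if $\eta\operatorname{sh}(w)>2$.

**Theorem 2** (Exponential advantage). *There is an absolute constant $C$ such that, if $C\log d\le n\le d/4$, the following hold with probability at least $1-C/d$ over the data (7).*

1. *Perturbed HB and NAG recover $\theta^*$ whenever $C(1-\mu)^2\le\eta\le(1-\mu)/C$.*
2. *For every $\alpha>0$, GF satisfies $\|\theta(t)-\theta^*\|_\infty\ge1/2$ at all times.*
3. *GD satisfies $\|\theta_T-\theta^*\|_\infty\ge1/2$ for every $\alpha$, $\eta$ and $T$ such that $L(w_t)\le L(w_0)$ and $\eta\operatorname{sh}(w_t)\le2/5$ for all $t\le T$.*

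The proof of Theorem 1 shows that the successful momentum runs also satisfy both conditions in part 3.

#### 3.1.2 COMPARISON WITH GF FOR ISOTROPIC FEATURES

Now let $X$ have independent $N(0,1/n)$ entries and let $y=X\theta^*$. Suppose $\theta^*$ has $k\ge2$ nonzero entries, with fixed magnitudes $a=(a_1,\dots,a_k)$. For $\xi\in\mathbb R^k$ with $|\xi|\le2$, define

$$T_i=\frac1{\rho(a_i)},\qquad r^\circ(s)=\big(a_i\mathbf 1_{s<T_i}\big)_{i\le k},\qquad G_t(\xi)=\int_0^t\rho\big(\xi\cdot r^\circ(s)\big)\,ds,$$

and put

$$R_*=\min\{|\xi|:\ G_\infty(\xi)\ge1\}.$$

**Theorem 3** (Sharp threshold). *Assume $\eta k^2|a|\le(1-\mu)/4000$. Use a perturbed method with $\mu>0$, or a plain method with $\lambda|a|\le1/100$. Let $n,d\to\infty$ with $2\log d/n\to R^2\in(0,1]$.*

1. *If $R<R_*$, then with probability tending to one over $X$, the method recovers $\theta^*$.*
2. *If $R>R_*$, then with probability tending to one over $X$, the coefficient learned for a weakest true feature tends to zero as $\alpha\to0$.*
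3. *We have $k\le R_*^{-2}\le k^3$. Equality holds on the left exactly when $a_1=\dots=a_k$. The supremum of $R_*^{-2}$ over admissible $a,\eta,\mu$ is $k^3$.*

The threshold is therefore $n=2R_*^{-2}\log d$. For $\ell_1$ minimization it is $2k\log d$ (compare Donoho & Tanner, 2009), as our proof also shows on taking $\rho(c)=c$.

### 3.2 DYNAMICS OF THE WEIGHTS ON THE LOGARITHMIC SCALE

The recursion describes the whole run: after $s\Lambda$ steps, weight $j$ has amplitude $\alpha^{\delta_j(s)+o(1)}$. Since weights can change sign, we measure amplitude by the norm of $Y_{t,j}=(w_{t,j},w_{t-1,j})$.

**Proposition 3** (Limit dynamics). *Under the assumptions of Theorem 1,*

$$\max_j\ \max_{t\le(s_K+1)\Lambda}\left|\frac{\log|Y_{t,j}|}{\Lambda}+\delta_j(t/\Lambda)\right|\to0\quad\text{in probability}.$$

### 3.3 EFFECTS OF HYPER-PARAMETERS

The output $\Theta$ depends on $\eta,\mu,\beta$ only through $\rho$, up to a positive factor. For small inertia, expanding (4) gives

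$$\rho(c)=\frac\eta\gamma\Big(c-\frac{1+\mu-2\beta\gamma}{2}\,\lambda c^2+O(\lambda^2|c|^3)\Big).$$

The quadratic term makes $\delta_j+\delta_{d+j}$ increase. This is the mitigation effect of [RM], with the same dependence on $\mu$ for HB and for NAG.

For large inertia, $\rho(c)$ is close to $\sqrt{\eta c}$. To see what this changes, let a feature $\sum_i\xi_ix_i$ with $\xi\ge0$ compete with orthonormal features $x_i$. It becomes tight before the last of them when $G_\infty(\xi)>1$. For GF this condition is $\sum_i\xi_i>1$. For large inertia and well separated magnitudes it approaches $\sum_i\sqrt{\xi_i}>1$. Momentum can thus select features deep inside the convex hull of the others. In Theorem 2 such a feature is a true one, and in Theorem 3 such features are spurious.

GD has no comparable regime under (6). For $\mu=0$, the rate $\log(1+\eta c)$ is linear to within one percent.

## 4 CONCLUSION

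Momentum changes the implicit bias at leading order even when the initialization vanishes. The change can reduce the sample complexity exponentially, and it can raise the isotropic threshold by a factor approaching $k^2$.

The results have limits. We take $\alpha\to0$ with the data fixed and give no rate. We do not know whether the perturbation can be dropped for generic data at large inertia. Theorem 2 concerns parameter error and does not cover GD at the edge of stability. Theorem 3 keeps $k$ fixed.

# APPENDIX

Appendix A proves Propositions 1 and 2. Appendix B proves the remaining results.

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to [RM].** Appendix C.5 of [RM] concludes that the $\ell_1$ bias returns as the initialization vanishes. That conclusion needs the mitigation exponents of different coordinates to agree up to $o(\log(1/\alpha))$. In general they do not. Theorem 3 shows that the conclusion fails for the discrete algorithms at arbitrarily small fixed learning rates.

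**Comparison to Papazov et al. (2024).** Their characterization assumes a bounded trajectory and nonzero limiting balancedness. Their comparison with GF holds at equal initialization, when the weights $u,v$ never change sign. Theorem 1 allows sign changes, and Theorem 2 compares with all initialization scales.

**Comparison to Even et al. (2023) and Sanyal et al. (2026).** These works describe GD through discretization errors accumulated along its trajectory. We use their logarithmic identity for the lower bound in Theorem 2. Theorem 1 with $\mu=0$ computes the leading order of those errors from the data.

## A THE GROWTH RATE AND THE RECURSION

### A.1 PROOF OF PROPOSITION 1

The roots of (4) have positive sum and product in $[0,1)$. The polynomial equals $-\eta c$ at $\zeta=1$. If $c<0$, both roots therefore have modulus less than one. If $c=0$, they are $1$ and $\mu$. If $c>0$, exactly one exceeds $1$. This proves part 1.

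For $c\ge0$, put $E=e^{\rho(c)}-1$ and $\kappa=1+\beta$. Equation (4) becomes

$$\eta c=\frac{E(E+\gamma)}{1+\kappa E}.\tag{8}$$

The right side has positive derivative in $E$, and second derivative $2(1-\kappa\gamma)/(1+\kappa E)^3\ge0$. So $c$ is a strictly convex function of $\rho$ with positive derivative. Hence $\rho'>0$ and $\rho$ is strictly concave.

From (8), $E\le1/2$ and $E(E+\gamma)\le\gamma/5$. Using $(1+E)\log(1+E)\le E(1+E/2)$, we get for $c>0$

$$\frac{d\log c}{d\log\rho}\le\Big(1+\frac E2\Big)\Big(2-\frac E{1+E}-\frac\gamma{E+\gamma}\Big)\le2+\frac{E^2}2-\frac\gamma{E+\gamma}\le2.$$

Thus $\rho(c)/\sqrt c$ is nondecreasing, which completes part 2. Finally, (8) gives $\sqrt{\eta c}-\gamma\le E\le\sqrt{\eta c}+2\eta c$, and part 3 follows. ∎

### A.2 PROOF OF PROPOSITION 2

Suppose $r_\ell\ne0$. The vector $y$ is a nonnegative combination of columns and $y\cdot r_\ell>0$, so some column has positive correlation with $r_\ell$. By (5), no tight column does. Hence $s_\ell<s_{\ell+1}<\infty$, and gaps stay nonnegative.

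Columns with $q_j>0$ in (5) stay tight, and a column of positive correlation joins them. So $|r_{\ell+1}|<|r_\ell|$. No set $A_\ell$ repeats, and the recursion stops.

Suppose $q\ge0$ is supported on $A_\ell$, $\ell\ge1$, and $Zq=0$. Every $j\in A_\ell$ has $z_j\cdot r_{\ell-1}\ge0$, with strict inequality unless $j\in A_{\ell-1}$. So $q$ is supported on $A_{\ell-1}$, and by induction $q=0$. The set $\{q\ge0:\operatorname{supp}q\subset A_\ell,\ |y-Zq|\le|y|\}$ is therefore compact. There are finitely many subsets of columns, which gives the bound on $S_*$. ∎

## B PROOFS FOR SECTION 3

**Proof sketch for Theorem 1.** An energy inequality shows that almost every step is spent near a critical point. There, each weight grows at rate $\rho$ of its correlation. No weight can grow beyond order one, and this forces the optimality conditions (5). Once the residual is small, a finite-length argument traps the iterates. The energy and the finite-length argument are standard (Absil et al., 2005; Ochs et al., 2014).

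We use two inequalities of Łojasiewicz (1965), for a polynomial $f\ge0$ that has a zero.

- On each compact set, $\operatorname{dist}(\cdot,f^{-1}(0))^N\le Cf$ for some $N,C$.
- Near each zero, $f^{\vartheta}\le C|\nabla f|$ for some $\vartheta\in(0,1)$ and $C$.

### B.1 THE ENERGY INEQUALITY

Let $E_t=L(w_t)+|p_t|^2/(2\eta)$, so $E_0=|y|^2/4$. In the perturbed case, take $\alpha$ so small that $\sigma\le\min(\gamma/2,\mu/4)$.

**Lemma 1.** *If $E_t\le E_0$ and $\eta S(w_t^2)\le\gamma/50$, then $|r(\hat w_t)|\le1.4|y|$ and*

$$E_{t+1}\le E_t-\frac{\gamma}{10\eta}\big(|p_t|^2+|p_{t+1}|^2\big).\tag{9}$$

*Proof.* Consider the ball of radius $\sqrt\eta|y|$ around $w_t$. The function $\sqrt{S(w^2)}$ is $b$-Lipschitz, so $S(w^2)\le\gamma/(40\eta)$ on this ball. The Jacobian of $r$ has norm at most $2\sqrt{S(w^2)}$, so $|r|\le1.4|y|$ there. Consequently, on the ball,

$$\eta|\nabla L|\le\eta\sqrt S\,|r|\le0.23\sqrt\eta\,|y|,\qquad\|\nabla^2L\|\le2S+b|r|\le\frac\gamma{10\eta}.$$

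Since $|p_t|\le\sqrt{\eta/2}\,|y|$, both $\hat w_t$ and $w_{t+1}$ lie in the ball. Taylor's formula gives

$$L(w_{t+1})\le L(w_t)+\nabla L(\hat w_t)\cdot p_{t+1}+\frac\gamma{10\eta}\big(|p_t|^2+|p_{t+1}|^2\big).$$

Substitute $\eta\nabla L(\hat w_t)=\mu_tp_t-p_{t+1}$. Then use $2p_t\cdot p_{t+1}\le|p_t|^2+|p_{t+1}|^2$ and $0\le\mu_t\le1-\gamma/2$. ∎

### B.2 PROOF OF PROPOSITION 3

Constants here do not depend on $\alpha$ or on the $\chi_t$. Let $T$ be the first time at which $\eta S(w_t^2)>\gamma/50$, or $\lceil(s_K+1)\Lambda\rceil$ if that is smaller. By Lemma 1, the iterates up to time $T$ lie in a fixed compact set, and

$$\sum_{t<T}\big(|p_t|^2+|p_{t+1}|^2+|\nabla L(\hat w_t)|^2\big)\le C.\tag{10}$$

**Step 1: plateaus.** At a critical point $w$, the vector $r(w)$ is the component of $y$ orthogonal to $\{z_j:w_j\ne0\}$. It therefore belongs to a finite set $\mathcal R$.

Call a step $t<T$ *$\varepsilon$-good* if $|p_t|,|p_{t+1}|\le\varepsilon$ and $\hat w_t$ is within $\varepsilon$ of a critical point. By (10) and the first Łojasiewicz inequality for $|\nabla L|^2$, at most $C\varepsilon^{-N}$ steps are not $\varepsilon$-good. For $\varepsilon$ at most a small constant $\varepsilon_0$, consecutive good steps correspond to the same element of $\mathcal R$. Each maximal run of good steps thus has a *label* in $\mathcal R$.

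There are $O(1)$ runs of $\varepsilon_0$-good steps. For $\varepsilon=(\log\Lambda)^{-2}$, the number of runs and the number of other steps are both $(\log\Lambda)^{O(1)}$.

**Step 2: growth on a run.** Take $\varepsilon=(\log\Lambda)^{-2}$, a run with label $\bar r$, and a coordinate $j$. Put $c=z_j\cdot\bar r$ and drop the index $j$. On the run, $c_t=c+O(\varepsilon)$. We claim that over its first $m$ steps, for any $m$,

$$\log|Y|\ \text{ changes by }\ m\big(\rho(c)+o(1)\big)+O(\sqrt\Lambda).\tag{11}$$

In the perturbed case, this will hold for all runs and coordinates on an event $\mathcal E$ of probability tending to one.

*Plain case.* Here $\eta|c_t|\le\gamma^2/20$ for all $t<T$. For $\omega_t=p_t/w_t$ we have

$$\frac{w_{t+1}}{w_t}=1+f_t,\qquad \omega_{t+1}=\frac{f_t}{1+f_t},\qquad f_t=\mu\omega_t+\eta c_t(1+\beta\omega_t).$$

If $|\omega_t|\le\gamma/8$, then $|f_t|\le(\gamma/8)(1-\gamma/2)$, so $|\omega_{t+1}|\le\gamma/8$. Since $\omega_0=0$, this bound always holds. For fixed $c_t$, the map $\omega_t\mapsto\omega_{t+1}$ has Lipschitz constant at most

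$$\frac{1-0.95\gamma}{(1-\gamma/8)^2}\le1-\frac\gamma2 .$$

So $\omega_t$ approaches the fixed point for $c$ geometrically, up to $O(\varepsilon)$. At that fixed point, $1+f$ is a root of (4) and is at least $1-\gamma/8$. It is the larger root, because the product of the roots is less than $(1-\gamma/8)^2$. This proves (11).

*Perturbed case.* Write (3) as $Y_{t+1}=M_tY_t$. For $t<T$, both $M_t$ and $M_t^{-1}$ are bounded, since $\det M_t\ge\mu/2$. On the run, $M_t=M+O(\sigma)$, where $M$ has characteristic polynomial (4).

There are norms in which $\|M\|$ is arbitrarily close to the spectral radius. This gives the upper bound in (11). If the roots have equal modulus, the same argument for $M^{-1}$ gives the lower bound.

Otherwise the roots are real, with $\zeta_+>\zeta_->0$ and $\zeta_-<1$. Put $\phi_t^\pm=w_t-\zeta_\mp w_{t-1}$. Since $\varepsilon=\sigma^2$, on the run

$$\phi^\pm_{t+1}=\zeta_\pm\phi^\pm_t+\sigma\chi_tp_t+O(\sigma^2|Y_t|).$$

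For small $\sigma$, the cone $|\phi^+|\ge|\phi^-|$ is invariant. Inside it, $|\phi^+|$ is multiplied by $\zeta_++O(\sigma)$ at each step. It remains to show that the cone is reached within $O(\sqrt\Lambda)$ steps.

Call a step *favorable* if $|\chi_t|\ge1/2$ and $\chi_t\phi_t^+p_t\ge0$. Given the past, this has probability at least $1/4$. Because $\zeta_-\ne1$, we have $|Y_t|\le C(|\phi_t^+|+|p_t|)$. So a favorable step of the run satisfies

$$|\phi_{t+1}^+|\ge(\zeta_+-\sigma)|\phi_t^+|+\sigma|Y_t|/C .$$

Outside the cone, $|\phi^-_{t+1}|\le(\zeta_-+C\sigma)|\phi_t^-|$. One favorable step therefore makes $|\phi^+|/|\phi^-|$ at least a constant times $\sigma$. Each further one multiplies this ratio by at least a fixed factor greater than one, until the cone is reached. Thus $m_0=\lceil C\log(1/\sigma)\rceil$ consecutive favorable steps suffice.

Favorable steps are defined at all times, for each of the finitely many pairs $(j,\bar r)$ with distinct real roots. Let $\mathcal E$ be the event that, for each such pair, every interval of $\lceil\sqrt\Lambda\rceil$ steps in $[0,(s_K+2)\Lambda]$ contains $m_0$ consecutive favorable steps. Since $4^{m_0}=(\log\Lambda)^{O(1)}$,

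$$\mathbb P(\mathcal E^c)\le C\Lambda\,(1-4^{-m_0})^{\lfloor\sqrt\Lambda/m_0\rfloor}\to0 .$$

This proves (11).

**Step 3: identifying the limit.** Take any sequence $\alpha\to0$, with outcomes in $\mathcal E$ in the perturbed case. It suffices to prove the conclusions along a subsequence.

Pass to one on which $T/\Lambda\to\bar s$, and on which the $O(1)$ runs of $\varepsilon_0$-good steps have fixed labels and convergent rescaled endpoints. The labels define a right-continuous step function $\bar r(s)$ on $[0,\bar s)$.

A single step changes $\log|Y_{t,j}|$ by $O(1)$. Summing (11) over the runs gives, uniformly for $t\le T$,

$$-\frac{\log|Y_{t,j}|}\Lambda=\bar\delta_j\big(\min(t/\Lambda,\bar s)\big)+o(1),\qquad\bar\delta_j(s)=1-\int_0^s\rho\big(z_j\cdot\bar r(s')\big)\,ds'.$$

Boundedness of the iterates gives $\bar\delta_j\ge0$. If $\bar\delta_j(s)>0$ and $t/\Lambda\to s$, then $w_{t,j}\to0$.

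Let $A(s)=\{j:\bar\delta_j(s)=0\}$ and fix $s<\bar s$. Gaps cannot become negative, so $z_j\cdot\bar r(s)\le0$ for $j\in A(s)$. For $s'$ slightly larger than $s$, we have $A(s')\subset A(s)$. The $\varepsilon$-good iterates with $t/\Lambda\to s'$ accumulate at a critical point with residual $\bar r(s)$ and support in $A(s)$. Together these facts are exactly (5), so

$$\bar r(s)=r_{A(s)}.$$

Suppose $\bar\delta=\delta$ up to $s_\ell$. Then $\bar r=r_\ell$ just after $s_\ell$. If $\bar r$ first changed at some $s<s_{\ell+1}$, then $A(s)$ would equal $\{j\in A_\ell:z_j\cdot r_\ell=0\}$. By (5), this set again has residual $r_\ell$, a contradiction. By induction, with $s_{K+1}=\infty$, we get $\bar\delta=\delta$ on $[0,\bar s]$.

**Step 4: the curvature bound is never reached.** Suppose $\eta S(w_T^2)>\gamma/50$ along a subsequence. A limit $q$ of $w_T^2$ is supported on $A(\bar s)$, which lies in some $A_\ell$. It satisfies $|y-Zq|\le|y|$, because $E_T\le E_0$. Then (6) gives $\eta S(q)\le\gamma/100$, a contradiction. So $T=\lceil(s_K+1)\Lambda\rceil$ eventually. ∎

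### B.3 PROOF OF THEOREM 1

Continue along the subsequence of B.2. Choose $\varepsilon$-good times $t_\alpha$ with $t_\alpha/\Lambda\to s_K+1/2$, and pass to a further subsequence on which $w_{t_\alpha}\to\bar w$. Then $\bar w^2\in\Theta$ and $E_{t_\alpha}\to0$. Also $\eta S(\bar w^2)\le\gamma/100$, so Lemma 1 applies while the iterates remain near $\bar w$.

Apply the second Łojasiewicz inequality to $L(w)+|p|^2/(2\eta)$ at $(\bar w,0)$. With (2), it gives

$$E_t^\vartheta\le C\big(|p_t|+|p_{t+1}|\big)$$

in a fixed neighborhood of that point. By (9) and the concavity of $x^{1-\vartheta}$,

$$|p_t|+|p_{t+1}|\le C\big(E_t^{1-\vartheta}-E_{t+1}^{1-\vartheta}\big).$$

The path length from $t_\alpha$ to the first exit is thus at most $CE_{t_\alpha}^{1-\vartheta}=o(1)$, so there is no exit. The iterates converge, $E_t\to0$, and $w_\infty=\bar w+o(1)$. ∎

### B.4 PROOF OF THEOREM 2

Regard $g,g',e_j$ as vectors in $\mathbb R^n$, divided by $\sqrt n$. Fix a small absolute constant $\varepsilon$. By Bernstein's inequality and a union bound, all their inner products are within $\varepsilon$ of their means, with probability $1-O(1/d)$.

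By Wendel's theorem (Wendel, 1962), the convex hull of $N$ independent standard Gaussian vectors in $\mathbb R^n$ misses the origin with probability $2^{1-N}\sum_{i<n}\binom{N-1}i$. For $N=d-2$ and $n\le d/4$, this is exponentially small in $d$. We may therefore also assume

$$g'\in\operatorname{conv}\{x_3,\dots,x_d\}.\tag{12}$$

**Momentum.** For $C$ large, Proposition 1 makes $\rho(c)/\sqrt\eta$ as close as we wish to $\sqrt c$ on $[0,16]$. Measure time in units of $1/\sqrt\eta$. The values below hold up to errors that vanish as $\varepsilon\to0$ and $C\to\infty$.

At first, the correlations of $x_1$, $x_2$ and $x_j$ for $j\ge3$ are $15$, $9.1$ and $1$. So $x_1$ becomes tight at time $1/\sqrt{15}$. The residual is then $g'$, and the correlations are $0$, $0.1$ and $1$. Mirrors have nonpositive correlation in both stages.

The gaps of the columns $x_j$, $j\ge3$, would close at time $1$. By then the gap of $x_2$ would have decreased by

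$$\sqrt{9.1/15}+\sqrt{0.1}\,\big(1-1/\sqrt{15}\big)>1.01 .$$

So $x_2$ becomes tight next. Since $y=9x_1+10x_2$, the recursion stops, and $\Theta$ consists of the single point representing $\theta^*$.

The columns $x_1,x_2$ are uniformly linearly independent, so $S_*=O(1)$. Hence (6) holds for $C$ large, and Theorem 1 gives part 1.

**Gradient descent.** Suppose $\|\theta_T-\theta^*\|_\infty<1/2$. Then

$$\theta_{T,2}>9.5>\theta_{T,j}\quad\text{for all }j\ne2.\tag{13}$$

Also $u_{T,1}^2\ge8.5$ and $u_{T,2}^2\ge9.5$. Testing against $g/|g|$ gives

$$\|Z\operatorname{diag}(w_T)\|^2_{\rm op}\ge8.5+0.36\cdot9.5-O(\varepsilon)\ge11.8,$$

so $\eta\le1/59$. Write $r_t=r(w_t)$. Since $b^2\le1.26$ and $|r_t|\le|y|\le15.1$, we have $\eta|z_j\cdot r_t|\le0.29$.

Put $\nu=\eta\sum_{t<T}r_t$ and $I=\eta\sum_{t<T}|r_t|^2$. For $|x|\le0.29$ we have $0\le x-\log(1+x)\le0.63x^2$. Therefore

$$\log(w_{T,j}/\alpha)=z_j\cdot\nu-\Omega_j,\qquad0\le\Omega_j\le0.63\,\eta^2\sum_{t<T}(z_j\cdot r_t)^2.\tag{14}$$

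We now bound $I$. The sharpness condition gives

$$|w_{t+1}|^2-|w_t|^2=2\eta\,r_t\cdot(y-r_t)+\eta^2|\nabla L(w_t)|^2\le2\eta\,y\cdot r_t-1.8\,\eta|r_t|^2 .$$

For a lower bound, use $e^x\ge1+x$, the identity $\sum_jz_j=0$, and the sharpness condition at $t=0$:

$$|w_T|^2-|w_0|^2\ge-2\alpha^2\sum_j\Omega_j\ge-1.26\,\eta\alpha^2\|Z\|_{\rm op}^2\,I\ge-0.252\,I .$$

Together these give $I\le1.3\,y\cdot\nu$.

Let $H=\max_{j\ne2}x_j\cdot\nu$, attained at $j_0$. By (12), $g'\cdot\nu\le H$. Hence $y\cdot\nu\le16H$ and $x_2\cdot\nu\le0.7H$. In particular $H\ge0$, and for every $j$,

$$\Omega_j\le0.63\cdot\frac{1.26}{59}\cdot1.3\cdot16\,H\le0.3H .$$

Now (14) yields

$$u_{T,j_0}\ge\alpha e^{0.7H}\ge u_{T,2}>0,\qquad 0<v_{T,j_0}\le\alpha e^{-H}\le v_{T,2}.$$

So $\theta_{T,j_0}\ge\theta_{T,2}$, contradicting (13).

**Gradient flow.** Here (14) holds with $\nu=\int_0^tr$ and $\Omega_j=0$. Also $0\le|w(t)|^2-|w(0)|^2\le2y\cdot\nu$, so $H\ge0$. The same comparison of coordinates applies. ∎

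### B.5 PROOF OF THEOREM 3

By Proposition 1, replacing the entries of $\xi$ by their absolute values does not decrease $G_t(\xi)$. It strictly increases $G_t(\xi)$ if $t>0$ and some entry is negative. On the nonnegative orthant, $G_t$ is concave, nondecreasing in $t$, and strictly increasing in each coordinate for $t>0$.

**Bounds on $R_*$.** Jensen's inequality gives

$$G_\infty(\mathbf 1/k)\ge\frac1k\sum_iT_i\,\rho(a_i)=1,$$

with strict inequality unless all $a_i$ are equal. If they are equal, then $G_\infty(\xi)=\rho(a_1\sum_i\xi_i)/\rho(a_1)$, so $R_*=k^{-1/2}$. This proves the left inequality in part 3 and its equality case.

For $\xi\in[0,1]^k$, subadditivity of $\rho$ and Proposition 1 give

$$G_\infty(\xi)\le\sum_iT_i\,\rho(\xi_ia_i)\le\sum_i\sqrt{\xi_i}\le k^{3/4}|\xi|^{1/2}.$$

Hence $R_*\ge k^{-3/2}$.

For optimality, take $a_i=\varepsilon^i$ and $\eta=\gamma^{3/2}$, and let $\gamma\to0$. These parameters are eventually admissible, and $\rho(c)/\sqrt\eta\to\sqrt c$. With $T_0=0$ and $\xi\ge0$,

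$$G_\infty(\xi)\ge\sum_i(T_i-T_{i-1})\,\rho(\xi_ia_i)\ge(1-\sqrt\varepsilon)\sum_i\sqrt{\xi_i}-o(1).$$

Taking equal entries $\xi_i$ and then $\varepsilon\to0$ completes part 3.

For parts 1 and 2, we analyze the recursion and verify (6). We may assume that the true columns are $x_1,\dots,x_k$, with positive coefficients. After rescaling time, we may also assume $\rho'(0)=1$. From now on, $o(1)$ refers to $n\to\infty$, and constants may depend on $a,\eta,\mu,R$.

**Step 1: geometry of the design.** Identify $W=\operatorname{span}(x_1,\dots,x_k)$ with $\mathbb R^k$ through an orthonormal basis within $o(1)$ of $x_1,\dots,x_k$. Call the columns $\pm x_j$ with $j>k$ *false*. Write a false column as $z_j=\xi_j+z_j^\perp$, with $\xi_j\in W$ and $z_j^\perp\perp W$.

For each fixed $\varepsilon>0$, the following hold with probability tending to one.

- **(G1)** $\max_j|\xi_j|\le R+\varepsilon$ and $b\le3$.
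- **(G2)** For each $|\xi|\le R$, there is a nonempty set $J$ of false columns with $|\xi_j-\xi|\le\varepsilon$ for $j\in J$, such that $|J|^{-1}\sum_J(z_j^\perp\cdot e)^2\le2/n$ for every unit vector $e$.
- **(G3)** For each $|\xi|\le R$ and each unit vector $e\perp W$, some false column has $|\xi_j-\xi|\le\varepsilon$ and $z_j^\perp\cdot e\ge\sqrt{R^2-|\xi|^2}-\varepsilon$.

Property (G1) follows from Gaussian tail bounds and a union bound.

For the others, fix $e\perp W$. Then $(\xi_j,z_j^\perp\cdot e)\sim N(0,I_{k+1}/n)$. A fixed open set meeting the ball of radius $R$ has probability at least $e^{cn}/d$, for some $c>0$. So exponentially many of the columns $x_j$ have projections near any fixed $\xi$. Their orthogonal parts are independent of this selection, and concentration of the sample covariance gives (G2) for that $\xi$.

Similarly, (G3) fails for fixed $(\xi,e)$ with probability at most $\exp(-e^{cn})$. A finite net in $\xi$ and a net of size $e^{O(n)}$ in $e$ give the uniform statements.

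By a diagonal choice of tolerances, it suffices to treat a sequence of designs for which these properties eventually hold for every $\varepsilon$.

**Step 2: the path before a false column is tight.** Run the recursion on the true columns and their mirrors only. For any subset of the true columns, the least squares coefficients of $y$ are $a_i+o(1)>0$. Hence tight columns stay tight, the other true columns have correlation $a_i+o(1)$, and mirrors have nonpositive correlation.

Column $i$ therefore becomes tight at time $T_i+o(1)$. The residual lies in $W$ and equals $r^\circ(s)+o(1)$ outside a set of times of length $o(1)$. Along this path, a false column has gap

$$1-G_s(\xi_j)+o(1),\tag{15}$$

uniformly in $j$ and $s$.

If $R<R_*$, these gaps stay positive by (G1). The full recursion then follows this path and returns $\theta^*$. Only true columns are ever tight, so $S_*\le3\sqrt k\,|a|$ for large $n$, and (6) holds. This proves part 1.

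**Step 3: the first false direction.** Now let $R>R_*$. Let $t_*$ be the first time at which $\max_{|\xi|\le R}G_t(\xi)=1$. Then $t_*<\max_iT_i$. By the properties of $G_t$ and strict convexity of the ball, the maximizer is unique. Call it $\xi$. It is nonnegative and has norm $R$.

Put $D=1-G_{t_*}$. This function is smooth near $\xi$, and $\xi$ is its only zero on the ball. The Lagrange condition says that $\xi_i$ is proportional to

$$a_i\int_0^{\min(t_*,T_i)}\rho'\big(\xi\cdot r^\circ(s)\big)\,ds>0 .$$

So $\xi_i/a_i$ takes its largest value, say $1/h$, exactly when $T_i\ge t_*$. Put $V=\{i:T_i<t_*\}$ and $\hat\xi=\sum_i\xi_ix_i$. Then

$$y=h\hat\xi+\sum_{i\in V}m_ix_i,\qquad m_i=a_i-h\xi_i>0\quad(i\in V).\tag{16}$$

By (15), the full recursion follows the path of Step 2 until some time $t_0=t_*-o(1)$. At that time:

- false gaps equal $D(\xi_j)+o(1)$;
- true gaps equal $(1-t_*/T_i)_++o(1)$, and the columns in $V$ are tight;
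- mirrors of true columns have gap at least $1$.

We will show that no gap ever moves by more than $o(1)$ after $t_0$.

**Step 4: a local identity.** We claim that there is a constant $\varrho\in(0,1)$ with the following property for large $n$. As long as all gaps have stayed within $\varrho$ of their values at $t_0$,

$$\hat\xi\cdot r(s)=|r(s)|^2/h.\tag{17}$$

In this range, no mirror of a true column is tight. A tight false column has $D(\xi_j)\le\varrho+o(1)$. Hence $|\xi_j-\xi|\le\varepsilon_1$, where $\varepsilon_1\to0$ as $\varrho\to0$.

Every tight column then has inner product at least $R/2$ with $\mathbf 1\in W$. So any $q\ge0$ supported on tight columns with $|y-Zq|\le|y|$ satisfies

$$\|q\|_1\le4\sqrt k\,|y|/R\le4k^2|y|.\tag{18}$$

Suppose the columns in $V$ are tight at the start of a stage. Let $q$ and $r$ be as in (5), and let $m$ be the total weight of $q$ on false columns. By (18), the component $r^W$ of $r$ in $W$ has coordinates

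$$r^W_i=a_i-m\xi_i-q_i+O(\varepsilon_1).$$

Sum the equalities $q_j(z_j\cdot r)=0$ over the false columns. Since $r^\perp=-\sum_{\rm false}q_jz_j^\perp$, we obtain

$$\Big(\sum_{\rm false}q_j\xi_j\Big)\cdot r^W=|r^\perp|^2\ge0 .$$

So either $m=0$ or $\xi\cdot r^W\ge-O(\varepsilon_1)$.

For $i\in V$, tightness gives $r_i^W\le o(1)$. For $i\notin V$ we have $r_i^W\le(h-m)\xi_i+O(\varepsilon_1)$, and such indices exist. It follows that $m\le h+O(\varepsilon_1)$. Thus $q_i\ge m_i-O(\varepsilon_1)>0$ for $i\in V$, if $\varrho$ is small.

The columns in $V$ are therefore orthogonal to $r$ and remain tight. By induction this holds at every stage in the range. Taking the inner product of (16) with $r$ gives (17).

**Step 5: the residual collapses.** Let $J$ be given by (G2) for $\xi$ and a small fixed $\varepsilon$. For large $n$ and every vector $r$,

$$\frac1{|J|}\sum_{j\in J}\big((z_j-\hat\xi)\cdot r\big)^2\le O(\varepsilon^2)|r|^2,\qquad\frac1{|J|}\sum_{j\in J}\delta_j(t_0)=O(\varepsilon).\tag{19}$$

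Gaps move at bounded speed, so (17) holds on $[t_0,t_0+\tau]$ for every small fixed $\tau>0$. Suppose $|r(t_0+\tau)|\ge c_1>0$ along a subsequence. Since $|r|$ is nonincreasing, $\hat\xi\cdot r\ge c_1^2/h$ throughout this interval.

The function $\rho$ is bounded and uniformly continuous on the relevant range. By (19), the average of $\rho(z_j\cdot r)$ over $J$ is then at least $\rho(c_1^2/h)/2$, once $\varepsilon$ is small. For $\varepsilon$ small enough, the average gap over $J$ becomes negative, which is impossible.

Hence there is a time $t_1=t_0+o(1)$ with $t_1\ge t_0$ and $|r(t_1)|=o(1)$.

**Step 6: the gaps freeze.** For $s\ge t_1$, put $\nu=\int_{t_1}^sr$ and $I=\int_{t_1}^s|r|^2$. All correlations are now $o(1)$, and $\rho(c)=c+O(c^2)$ near zero. Therefore

$$\delta_j(s)=\delta_j(t_1)-z_j\cdot\nu+O\Big(\int_{t_1}^s(z_j\cdot r)^2\Big).\tag{20}$$

Choose a constant $\varrho'>0$ so small that Step 4 applies as long as $|\nu|+I\le\varrho'$. Take any times $s=s(n)$ up to which this inequality holds. We show that $|\nu|+I=o(1)$ at these times.

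By (17), $\hat\xi\cdot\nu=I/h$ and $(\hat\xi\cdot r)^2=o(|r|^2)$. Averaging (20) over $J$ and using (19) gives

$$0\le O(\varepsilon)-I/h+O(\varepsilon^2)I .$$

Since $\varepsilon$ is arbitrary, $I=o(1)$.

Pass to a subsequence on which $\nu^W\to\bar\nu$ and $|\nu^\perp|\to N$. Then $\xi\cdot\bar\nu=0$. Apply (G3) in the direction of $\nu^\perp$, and use (20) with $\delta_j(s)\ge0$. This gives

$$D(\xi')\ge\xi'\cdot\bar\nu+N\sqrt{R^2-|\xi'|^2}\qquad\text{for all }|\xi'|\le R .$$

For $\xi'=(1-x)\xi$ with $x\downarrow0$, the left side is $O(x)$ and the right side is $NR\sqrt{2x-x^2}$. So $N=0$.

On the sphere, $D(\xi')=O(|\xi'-\xi|^2)$ near $\xi$. Hence $\bar\nu$ is orthogonal to the tangent space at $\xi$. It is also orthogonal to $\xi$, so $\bar\nu=0$.

By continuity, $|\nu|+I$ never reaches $\varrho'$, and it is $o(1)$ uniformly in time.

**Step 7: conclusion.** Let $a_i$ be a smallest magnitude. Then $T_i>t_*$, and the final gap of $x_i$ is $1-t_*/T_i+o(1)>0$. The final gap of its mirror is at least $1-o(1)$. Every point of $\Theta$ therefore gives feature $i$ coefficient zero.

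Finally, (18) holds at every stage, so $S_*\le36k^2|y|$. Since $|y|\to|a|$, condition (6) holds for large $n$. Theorem 1 now gives part 2. ∎
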